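# READING THE BOUNDARY: A SHORT PROOF FOR THE GEOMETRIC PRIOR BOTTLENECK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A compression penalty should not change which prediction is optimal. The main theorem on the Geometric Prior Bottleneck (GPB) gives conditions under which it does not, at any compression strength. Yet its proof needs two separate arguments to pass from the optimal posterior mean to the predicted class: a plug-in regret inequality and a monotonicity lemma for the expected softmax. We show that neither is needed. By convexity, the slope of the objective at one point of a decision boundary tells on which side the optimum lies. That slope contains a difference of two probabilities. The difference is at most one, which gives the risk bound, and it vanishes under isotropic noise and uniform score priors, which gives the Bayes ordering. The regression statements follow from one quadratic form. We obtain the full theorem, with its excess-risk bound improved from $\min\{1,2/\beta\}$ to $1/(1+\beta)$.

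## 1 INTRODUCTION

Two questions arise for any bottleneck objective: where its optimal representation lies, and what that representation predicts.

The Information Bottleneck (Tishby et al., 2000) and the Conditional Entropy Bottleneck (CEB; Fischer, 2020) can select a representation that predicts nothing, because beyond a threshold the optimal encoder ignores its input (Wu et al., 2019). The paper *Declared Geometry* (Anonymous, 2027; henceforth DG) avoids this by prescribing the geometry of the prior means and using them in the prediction head. Its analysis culminates in its Theorem 2.3, which we take as the main theorem. That theorem locates the optimal posterior mean and controls the risk of the resulting predictor.

Locating the mean takes one gradient. Yet DG then evaluates this gradient at the optimum, where it contains an expected softmax at an implicitly defined point. Recovering the class ranking from that equation takes a change of coordinates and a second differentiation. Bounding the risk takes a separate regret inequality.

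We evaluate the gradient instead at the projection of the optimum onto the boundary between two classes. There the quadratic term has no normal component, and the expected softmax needs no analysis. Testing a convex loss at the boundary is the classical device for binary margin losses (Bartlett et al., 2006). Our observation is that, applied along one line through the GPB optimum, it yields both predictive guarantees at once.

In summary, our contributions are: (i) a proof of the main theorem in which one sign identity replaces both auxiliary arguments; (ii) shorter derivations of the regression optimum and the collapse cost; and (iii) as a by-product, a better risk bound, with the optimal constant for uniform score priors. Theorems keep the numbers they have in DG, and no result of DG is assumed. Notation is in Appendix A.1, proofs in Appendix A.2, and related work in Appendix A.3.

## 2 METHOD

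### 2.1 Background on unconstrained references

For an encoder $q(z|x)$, reference $r(z|y)$, readout $c$ and weight $\beta>0$, CEB minimizes $\mathbb E[-\log c(Y|Z)]+\beta\mathcal K(q,r)$, where $\mathcal K(q,r)=\mathbb E\,\mathrm{KL}(q(\cdot|X)\|r(\cdot|Y))$. The following result motivates GPB. We include it for completeness, do not use it later, and claim no new argument for it.

**Theorem 2.1** (Degeneracies of CEB). (a) *If $Y=f(X)$ and the feasible family is closed under per-label translations, these translations preserve $\mathcal K(q,r)$ and can move the class means to any prescribed points.*

(b) *Let $H(Y)$ and $I(X;Y)$ be finite, and suppose $\bar\eta=\sup I(Y;U)/I(X;U)<1$, the supremum being over $U-X-Y$ with $I(X;U)>0$. Optimize $r$ and $c$ without restriction. Then any feasible input-independent encoder is optimal for $\beta\ge\bar\eta/(1-\bar\eta)$. If the inequality is strict and such an encoder is feasible, every optimum has $I(X;Z)=0$.*

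### 2.2 The geometric prior and its collapse cost

**The objective.** Given $(X,Y)=(x,y)$, the code is $Z=\mu(x)+\xi$, where $\xi\sim\mathcal N(0,\Sigma(x))$ and $\Sigma(x)=\operatorname{diag}(\sigma_1^2(x),\dots,\sigma_d^2(x))\succ0$. The prior is $p(\cdot|y)=\mathcal N(m(y),\tau^2I)$. A model $w$ has objective

$$\mathcal L(w)=\mathcal R(w)+\beta\mathcal K(w),\qquad \mathcal R(w)=\mathbb E\,\ell(Z,Y)\ge0. \tag{1}$$

By the Gaussian KL formula, the expected conditional KL is

$$\mathcal K(w)=\frac{\mathbb E\|\mu(X)-m(Y)\|^2}{2\tau^2}+V(\Sigma),\qquad V(\Sigma)=\frac12\,\mathbb E\sum_{r}\psi\big(\sigma_r^2(X)/\tau^2\big), \tag{2}$$

where $\psi(t)=t-1-\log t\ge0$ vanishes only at $t=1$.

**The two instances.** The Orthogonal Prior Bottleneck (OPB) has $K$ classes and anchors $m(k)=aq_k$, where $Q=[q_1,\dots,q_K]$ has orthonormal columns. With score priors $\omega_k>0$, its head and loss are

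$$c_k(z)\propto\omega_k e^{-\|z-aq_k\|^2/2\tau^2}\propto\omega_k e^{a q_k^\top z/\tau^2},\qquad \ell(z,y)=-\log c_y(z).$$

The Equidistant Prior Bottleneck (EPB) has a normalized real label with $\mathbb EY^2<\infty$, anchors $m(y)=\rho yu$ with $\|u\|=1$, and loss $\ell(z,y)=(u^\top z/\rho-y)^2$. The scales $a,\rho,\tau>0$ are fixed, while $Q$ and $u$ may vary with the model.

A model is *center-collapsed* if $\mathbb E[\mu(X)\mid Y]$ is constant. Put $m_0=\mathbb E\,m(Y)$ and $C_{\rm col}=\mathbb E\|m(Y)-m_0\|^2/(2\tau^2)$. For OPB with class probabilities $\pi$, we have $m_0=aQ\pi$ and hence $C_{\rm col}=a^2(1-\|\pi\|^2)/(2\tau^2)$. For EPB, $C_{\rm col}=\rho^2\operatorname{Var}(Y)/(2\tau^2)$.

**Theorem 2.2** (The cost of collapse). *Every center-collapsed model satisfies*

$$\mathcal K(w)=C_{\rm col}+\frac{\mathbb E\|\mu(X)-m_0\|^2}{2\tau^2}+V(\Sigma)\ \ge\ C_{\rm col}, \tag{3}$$

*with equality exactly for the posterior $\mathcal N(m_0,\tau^2I)$. If $\mathcal K(w_0)<C_{\rm col}$ and $\beta>(\mathcal R(w_0)+\varepsilon)/(C_{\rm col}-\mathcal K(w_0))$, then no model with $\mathcal L(w)\le\mathcal L(w_0)+\varepsilon$ is center-collapsed. For feasible $w_0$ and $\varepsilon=0$, this excludes collapsed global optima.*

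### 2.3 What the optimum predicts

Let $\bar m(x)=\mathbb E[m(Y)\mid X=x]$ and $A(w)=\mathbb E\|\mu(X)-\bar m(X)\|^2/(2\tau^2)$. For OPB, $\bar m(x)=aQ\eta(x)$, where $\eta_k(x)=\mathbb P(Y=k\mid X=x)$. At fixed $Q$ and $\Sigma$, the objective conditional on $X=x$ is, up to terms free of $\mu\in\mathbb R^d$,

$$F_x(\mu)=\mathbb E[\ell(\mu+\xi,Y)\mid X=x]+\frac{\beta}{2\tau^2}\|\mu-aQ\eta(x)\|^2. \tag{4}$$

Write $\bar p(\mu)=\mathbb E_\xi\,c(\mu+\xi)$ for the expected softmax at this input.

**Theorem 2.3** (Main theorem). (a) Strong regularization. *Suppose a model $w_0$ with posterior $\mathcal N(\bar m(x),\tau^2I)$ is feasible and has finite risk $R_0$. If $\mathcal L(\widehat w)\le\mathcal L(w_0)+\varepsilon$, then*

$$A(\widehat w)+V(\widehat\Sigma)\le(R_0+\varepsilon)/\beta. \tag{5}$$

*As $\beta\to\infty$ at fixed $\varepsilon$, therefore, $\widehat\mu-\bar m\to0$ in $L^2$ and $\widehat\Sigma\to\tau^2I$ in probability. The limiting target depends on the input whenever $\bar m$ does.*

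(b) Tied readouts. *For OPB with fixed $Q$ and $\Sigma$ and any $\beta>0$, the function $F_x$ is $(\beta/\tau^2)$-strongly convex. Its unique minimizer $\mu^\star=\mu^\star(x)$ satisfies*

$$\mu^\star-aQ\eta=\frac a\beta\,Q\big(\eta-\bar p(\mu^\star)\big),\qquad \|\mu^\star-aQ\eta\|\le\frac{\sqrt2\,a}{\beta}. \tag{6}$$

*The mean readout $g(x)\in\arg\max_kq_k^\top\mu^\star(x)$, with any tie-breaking, has excess classification risk*

$$\mathcal E_{\rm cls}(g)\le\frac1{1+\beta}<\min\{1,2/\beta\}. \tag{7}$$

*If $\Sigma(x)=s^2(x)I$ and the score priors are uniform, then for all $i\neq j$,*

$$\operatorname{sign}(q_i^\top\mu^\star-q_j^\top\mu^\star)=\operatorname{sign}(\eta_i-\eta_j), \tag{8}$$

*so $g$ is Bayes-optimal.*

*For EPB with fixed $u$ and any $\beta>0$, the optimal mean (at any covariance) and the optimal variances are*

$$\mu^\star(x)=\rho\,\mathbb E[Y\mid X=x]\,u,\qquad \sigma_r^{2\star}=\Big(\frac1{\tau^2}+\frac{2u_r^2}{\beta\rho^2}\Big)^{-1}. \tag{9}$$

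*Thus $u^\top\mu^\star/\rho$ is the Bayes regressor and $0<u^\top\Sigma^\star u<\tau^2$. If $V$ is deleted from the objective, the conditional infimum is approached only as $u^\top\Sigma u\to0$.*

Both Eq. (7) and Eq. (8) come from the following *boundary test*. If $b$ is the orthogonal projection of $\mu^\star$ onto the hyperplane $\{z:q_i^\top z=q_j^\top z\}$, then

$$\boxed{\ \operatorname{sign}(q_i^\top\mu^\star-q_j^\top\mu^\star)=\operatorname{sign}\Big((1+\beta)(\eta_i-\eta_j)-\big(\bar p_i(b)-\bar p_j(b)\big)\Big).\ } \tag{10}$$

## 3 COMPARISON OF PROOFS

The proof in DG is the only earlier proof of Theorem 2.3 that we know. Table 1 lists what is removed and what is kept.

**Table 1:** Steps used for each conclusion.

| Conclusion | DG, Appendix A.2 | This paper |
|---|---|---|
| Collapse cost (3) | Two variance decompositions; minimization over the common center | One expanded square |
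| Limit (5), fixed point (6) | Comparison with $w_0$; one gradient | The same |
| Risk (7) | Distance bound; mismatch bound; plug-in regret inequality with contraction by $Q^\top$ | Eq. (10) with $\bar p_i(b)-\bar p_j(b)\le1$ |
| Ordering (8) | Logit coordinates; law of the projected noise; softmax Jacobian; second differentiation under the expectation; symmetry; sign matching in the fixed point | Eq. (10) with $\bar p_i(b)=\bar p_j(b)$, by symmetry |
| Regression (9) | Four-term decomposition; reparameterized mean; separate mean and variance calculations | One quadratic form |

The principal saving is that DG proves strict monotonicity twice: once as strong convexity of $F_x$, and again for the expected softmax. The first is already part of the theorem, and it suffices.

General order-preservation results leave part of the theorem open. In frame coordinates, Proposition 1 of Blondel et al. (2020) gives $\eta_i>\eta_j\Rightarrow q_i^\top\mu^\star\ge q_j^\top\mu^\star$ in the symmetric case. This still allows a suboptimal class to tie with the Bayes class, and it gives no risk bound for anisotropic noise. Eq. (10) settles both points.

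## 4 CONCLUSION AND LIMITATIONS

**Conclusion.** The classification guarantees of GPB follow from one gradient. Its value at the optimum gives the fixed point, and its value on a decision boundary gives the risk bound and the Bayes ordering.

**Limitations.** As in DG, these are population statements, and Theorem 2.3(b) concerns an unrestricted mean function. The arguments for Theorem 2.1 and Eqs. (5)–(6) were already short and remain essentially those of DG.

## AI USE STATEMENT

An AI system produced the arguments and text of this paper. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

No claim depends on computation. Appendix A.2 contains all proofs.

## A APPENDIX

### A.1 NOTATION

Norms are Euclidean, $\operatorname{sign}0=0$, and equalities between random variables hold almost surely. We omit the argument $x$ when the input is fixed.

| Symbol | Meaning |
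|---|---|
| $m(y)$, $\bar m(x)$, $m_0$ | anchor, its mean given $X=x$, and its overall mean |
| $\eta(x)$, $\pi$, $\omega$ | conditional class probabilities, class probabilities, and score priors |
| $c(z)$, $\bar p(\mu)$ | softmax head and its average over the posterior noise |
| $A(w)$, $V(\Sigma)$ | mean mismatch and variance mismatch |
| $\mathcal E_{\rm cls}(g)$ | error of $g$ minus the Bayes error, that is, $\mathbb E[\max_k\eta_k(X)-\eta_{g(X)}(X)]$ |

### A.2 PROOFS

#### A.2.1 Degeneracy and collapse

**Proof of Theorem 2.1.** (a) Translate both $q(\cdot|x)$ and $r(\cdot|f(x))$ by $t_{f(x)}$. A change of variables shows that each KL term is unchanged. The choice $t_y=b_y-\mathbb E[Z\mid Y=y]$ puts the class means at any given points $b_y$.

(b) By nonnegativity of KL, the best $c$ and $r$ are the true conditional laws of $Y$ given $Z$ and of $Z$ given $Y$. The objective is then $H(Y|Z)+\beta I(X;Z|Y)$. By the chain rule, it exceeds $H(Y)$ by

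$$\beta I(X;Z)-(1+\beta)I(Y;Z)\ \ge\ \big(\beta-(1+\beta)\bar\eta\big)I(X;Z).$$

We may assume $I(X;Z)<\infty$, since otherwise the objective is infinite. The left side is zero for an input-independent encoder. The coefficient on the right is zero at the threshold and positive above it. □

**Proof of Theorem 2.2.** If $\mu(X)\notin L^2$, both sides of the identity in Eq. (3) are infinite. Otherwise, expand the square in Eq. (2) around $m_0$. The cross term $\mathbb E\langle\mu(X)-m_0,\,m(Y)-m_0\rangle$ vanishes, because conditioning on $Y$ makes the first factor constant and the second has mean zero. This gives Eq. (3) and its equality case. For the stated $\beta$, every collapsed model has $\mathcal L(w)\ge\beta C_{\rm col}>\mathcal L(w_0)+\varepsilon$. □

#### A.2.2 Proof of Theorem 2.3

**Proof of part (a).** Since $m(Y)-\bar m(X)$ has mean zero given $X$, Eq. (2) becomes

$$\mathcal K=\delta+A+V,\qquad \delta=\mathbb E\|m(Y)-\bar m(X)\|^2/(2\tau^2).$$

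The finite constant $\delta$ is the same for all models, because multiplication by $Q$ or $u$ preserves norms. Hence

$$\beta\big(\delta+A(\widehat w)+V(\widehat\Sigma)\big)\le\mathcal L(\widehat w)\le R_0+\beta\delta+\varepsilon,$$

which is Eq. (5). The mean converges by the definition of $A$. The covariance converges by Markov's inequality, since $\psi$ is bounded away from zero outside any neighborhood of $1$. □

**Proof of part (b), OPB.** Fix $x$ and let $S(z)=\tau^2\log\sum_k\omega_ke^{aq_k^\top z/\tau^2}$. This log-sum-exp is convex, with bounded gradient $aQc(z)$. Since $\tau^2\ell(z,y)=S(z)-aq_y^\top z-\tau^2\log\omega_y$,

$$\tau^2F_x(\mu)=\mathbb E_\xi S(\mu+\xi)+\frac\beta2\|\mu\|^2-(1+\beta)\,a\,\mu^\top Q\eta+\text{const}.$$

So $F_x$ is $(\beta/\tau^2)$-strongly convex and has a unique minimizer $\mu^\star$. By dominated convergence,

$$\tau^2\nabla F_x(\mu)=\beta\mu+aQ\big(\bar p(\mu)-(1+\beta)\eta\big). \tag{11}$$

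Setting this to zero gives Eq. (6), because two probability vectors are at distance at most $\sqrt2$. (The gradient is continuous in $(\eta,\Sigma)$. By strong convexity so is $\mu^\star$, which is therefore measurable in $x$.)

*Boundary test.* Fix $i\ne j$, let $n=q_i-q_j$, and write $\mu^\star=b+t^\star n$ with $n^\top b=0$. The function $h(t)=F_x(b+tn)$ is differentiable, strictly convex and minimized at $t^\star$. Therefore $\operatorname{sign}t^\star=-\operatorname{sign}h'(0)$. Now $n^\top\mu^\star=2t^\star$, and Eq. (11) gives

$$\tau^2h'(0)=a\big(\bar p_i(b)-\bar p_j(b)-(1+\beta)(\eta_i-\eta_j)\big).$$

This proves Eq. (10).

*Risk.* Take $j=g(x)$ and any $i\neq j$. The left side of Eq. (10) is nonpositive, so

$$(1+\beta)(\eta_i-\eta_j)\le\bar p_i(b)-\bar p_j(b)\le1. \tag{12}$$

Maximizing over $i$ and averaging over $x$ gives Eq. (7).

*Ordering.* The reflection $T=I-nn^\top$ exchanges $q_i$ and $q_j$, and fixes $b$ and every other $q_k$. With uniform score priors, $c_j(b+\xi)=c_i(b+T\xi)$. With isotropic noise, $T\xi$ has the law of $\xi$. Hence $\bar p_i(b)=\bar p_j(b)$, and Eq. (10) is Eq. (8). □

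**Proof of part (b), EPB.** Let $\Lambda=I/\tau^2+2uu^\top/(\beta\rho^2)\succ0$. Since $\ell(z,y)=(u^\top(z-m(y)))^2/\rho^2$, the loss and the prior combine into one quadratic form:

$$\ell(z,y)-\beta\log p(z|y)=\frac\beta2\,(z-m(y))^\top\Lambda\,(z-m(y))+\text{const}.$$

Given $X=x$, the vector $Z-m(Y)$ has mean $\mu-\bar m$ and covariance $\Sigma+\operatorname{Cov}(m(Y)\mid X=x)$. The posterior entropy is $\frac12\sum_r\log\sigma_r^2$ plus a constant. Up to terms free of $(\mu,\Sigma)$, the conditional objective is therefore

$$\frac\beta2\Big[(\mu-\bar m)^\top\Lambda(\mu-\bar m)+\sum_r\psi(\Lambda_{rr}\sigma_r^2)\Big].$$

This is nonnegative and vanishes exactly at $\mu=\bar m$ and $\sigma_r^2=1/\Lambda_{rr}$. The mean and variance terms are separate, so Eq. (9) follows. Since $\Lambda_{rr}>1/\tau^2$ whenever $u_r\ne0$, we get $u^\top\Sigma^\star u=\sum_ru_r^2/\Lambda_{rr}\in(0,\tau^2)$. If $V$ is deleted, $\Sigma$ enters only through the loss term $u^\top\Sigma u/\rho^2$, which is positive with infimum zero. □

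This completes the proof of Theorem 2.3.

#### A.2.3 A quantitative refinement

The following consequence of the boundary test is not needed above.

**Corollary A.1** (Optimal risk constant). *With uniform score priors, $\mathcal E_{\rm cls}(g)\le1/(2(1+\beta))$. For every $a,\tau,\beta$, this is the supremum over class counts, distributions and fixed diagonal covariances. For each $K\ge3$, Bayes optimality can fail without isotropy.*

**Proof.** Since $n^\top b=0$, keeping only classes $i$ and $j$ in the softmax denominator gives $c_i(b+\xi)\le(1+e^{-an^\top\xi/\tau^2})^{-1}$. The right side has mean $1/2$, because $\xi$ and $-\xi$ have the same law. So the last bound in Eq. (12) improves to $1/2$.

For sharpness, take a single input, $d=K\ge3$, $Q=I$ and $\Sigma=\operatorname{diag}(s^2,1,\dots,1)$. Choose a probability vector $v$ whose unique largest entry is $v_2$, and define the label distribution by

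$$\eta=\frac{\beta v+\bar p(av)}{1+\beta}.$$

By Eq. (11), $\mu^\star=av$. Thus $g=2$ and $\mathcal E_{\rm cls}(g)\ge\eta_1-\eta_2$. As $v$ tends to the uniform vector, $\eta_1-\eta_2\to(\bar p_1(0)-\bar p_2(0))/(1+\beta)$. As $s\to\infty$, bounded convergence gives $\bar p_1(0)\to1/2$, while symmetry gives $\bar p_2(0)=(1-\bar p_1(0))/(K-1)$. The lower bound therefore approaches

$$\frac{K-2}{K-1}\cdot\frac1{2(1+\beta)},$$

which is positive and tends to $1/(2(1+\beta))$ as $K\to\infty$. □

### A.3 RELATED WORK

**Bottlenecks and geometric priors.** The GPB objective and Theorems 2.1–2.3 are due to DG, apart from the exact form of Eq. (3) and the improved bound in Eq. (7). We also owe to DG the decomposition used in part (a), the fixed point in Eq. (6), and the observation that symmetry equalizes two expected softmax entries at a tie. After a change of multiplier, Theorem 2.1(b) is the learnability threshold of Wu et al. (2019). Zhang et al. (2026) use a related Gaussian conditional prior with simplex means, in an objective with two KL terms.

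**Calibration and order preservation.** Bartlett et al. (2006) show that a convex binary margin loss is calibrated exactly when it is differentiable at zero with negative derivative. The boundary test applies their idea to a line through a multiclass optimum. Wang & Scott (2024) give a multiclass extension of that criterion for regular, permutation-equivariant losses of score differences. Khurana et al. (2025) use monotonicity of the gradient to locate minimizers of one-dimensional surrogates. Order preservation for symmetric multiclass losses goes back at least to Zhang (2004), and Blondel et al. (2020) prove a weak form for general symmetric regularizers. None of these results is invoked in our proofs.

**Factorized Gaussian approximation.** The best diagonal Gaussian approximation to a Gaussian, in the variational KL sense, matches its mean and the diagonal of its precision matrix (see, e.g., Margossian & Saul, 2023). Our EPB proof is this standard calculation, applied after merging the tied loss with the prior.
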